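\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\begin{document}
\title{On Girth and Sum-of-Squares Certificates of Expansion for Regular LDPC Codes and GLDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large girth is shown to be an obstacle to certifying the expansion under which bit flipping corrects a linear fraction of errors. Fix $\rho\geq\gamma\geq3$ and $\alpha,\epsilon>0$. For \emph{every} $(\gamma,\rho)$ regular Tanner graph of sufficiently large girth $g$, a sum-of-squares proof that all sets of at most $\alpha n$ variable nodes expand by more than $(1/2+\epsilon)\gamma$ must have degree $\Omega(g/\log g)$. For codes of logarithmic girth, and for almost all regular codes, the bound is $\Omega(\log n/\log\log n)$. More generally, low-degree proofs cannot exclude small sets that nearly form a $(d_l,d_r)$ regular subgraph when $(d_l-1)(d_r-1)\leq\sqrt{(\gamma-1)(\rho-1)}$. This threshold is shown to be exact and is applied to trapping sets of generalized LDPC codes. When $\gamma$ is a square at least $225$, codes of any fixed girth are constructed whose expansion above $3\gamma/4$ has a proof of degree independent of the length.
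\end{abstract}

\begin{center}\textbf{\small Index Terms}\end{center}
{\small Low-density parity-check codes, girth, expansion, trapping sets, sum-of-squares proofs}

\section{Introduction}
Low-density parity-check (LDPC) codes \cite{gallager} and generalized LDPC (GLDPC) codes \cite{tanner} can correct a linear fraction of worst-case errors with very simple decoders. Sipser and Spielman \cite{ss} showed that bit flipping does so if every set of at most $\alpha n$ variable nodes expands by more than $3\gamma/4$, where $\gamma$ is the column weight. Conditions of the same form, all with a factor above $\gamma/2$, are known for message passing \cite{bm}, linear programming \cite{feldman} and other decoders \cite{viderman}. Almost all regular codes of large enough column weight satisfy them. For a given code, however, they are statements about exponentially many sets.

Chilappagari, Nguyen, Vasic and Marcellin \cite{cnvm} therefore turned to the girth, which is easy to compute. For $\gamma\geq4$ and girth $2g'$, they proved expansion by $3\gamma/4$ for all sets smaller than the Moore bound $n_0(\gamma/2,g')$, and they related the smallest trapping sets to cages. As they observed, such a guarantee is sublinear in $n$, since the girth is at most logarithmic. This is so for the classical constructions of large girth \cite{margulis,lps} and for their recent improvements \cite{g43,g85}.

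Eigenvalues do control sets of linear size, but Kahale \cite{kahale} showed that in regular graphs they guarantee only about half the degree. Hsieh \textit{et al.} \cite{hmmp} treated biregular graphs with nearly optimal spectrum, where the average degrees of a small subgraph satisfy, up to a small error,
\begin{equation}\label{threshold}
(d_l-1)(d_r-1)\leq\sqrt{(\gamma-1)(\rho-1)}.
\end{equation}
McKenzie and Mohanty \cite{mm} gave graphs with large girth, nearly optimal spectrum and poor expansion. These examples leave open whether a well-chosen graph of large girth could be certified by a stronger method. For random regular graphs, Kunisky and Yu \cite{ky} derived the hardness of improving on Kahale's bound from a conjecture about random lifts. Explicit graphs that pass the spectral bound exist \cite{crvw,golowich,crt}, but they rely on components of constant size found by search.

In this paper, we answer the question for sum-of-squares proofs \cite{lasserre}. Proofs of bounded degree in this system can use any eigenvalue inequality and any case analysis of a bounded neighborhood, and can add and multiply such facts. We show that on \emph{every} $(\gamma,\rho)$ regular graph of large girth $g$, degree $\Omega(g/\log g)$ is needed to exclude sets of small linear size that nearly form a subgraph allowed by (\ref{threshold}). For $\rho\geq\gamma\geq3$, these include near-codewords. Consequently, a family of regular codes in which expansion by $(1/2+\epsilon)\gamma$ up to linear size has proofs of bounded degree must have bounded girth.

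Most sum-of-squares lower bounds for sparse constraints rest on pairwise independence \cite{bck,kmow}, including those of Ghazi and Lee \cite{gl} for decoding random LDPC codes. That method does not reach arbitrarily small sets here. If a check with one neighbor in the set must have a second, pairwise independence forces a density of at least $1/(\rho-1)$. Correlated solutions on sparse \emph{random} graphs have been treated for cuts at degree four \cite{mrx}, for independent sets \cite{kpx}, and in a different hierarchy \cite{bmr}. We know of no earlier bound that reaches (\ref{threshold}) in unbounded degree, and ours needs no assumption on the spectrum.

The proof has three steps. (a) We take a random subtree of the infinite tree and truncate its moments, so that they make sense on the finite graph. (b) Truncation destroys positivity. We restore it by adding a very small density of large random sets, which is possible up to (\ref{threshold}). (c) We superpose many copies of the result to obtain a fictitious set of linear size.

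Section \ref{s2} fixes the notation and defines certificates. Section \ref{s3} contains the main theorem. Section \ref{s4} proves two converse results, and Section \ref{s5} treats GLDPC codes. Section \ref{s6} discusses what remains open.

\section{Preliminaries}\label{s2}
\subsection{Graph Theory Notation}
Throughout, $G$ is a simple bipartite graph with $n$ variable nodes of degree $\gamma\geq2$ and with check nodes of degree $\rho\geq2$. We assume that
\[
\beta=\sqrt{(\gamma-1)(\rho-1)}>1.
\]
The infinite $(\gamma,\rho)$ regular tree is $T$. Its automorphisms are understood to map variable nodes to variable nodes. The ball $B_j(u)$ is the subgraph induced by the nodes within distance $j$ of $u$, and it has $O(\beta^j)$ edges. A node $u$ is \emph{$R$-acyclic} if $B_R(u)$ is a tree, in which case it is a copy of a ball of $T$. If $G$ has girth $g$, all nodes are $(g/2-1)$-acyclic.

We will need the following known facts in Section \ref{s4}.
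\begin{te}\label{random}
Fix $\rho\geq\gamma\geq3$, let $G$ be uniformly random, and let $n\to\infty$.
\begin{enumerate}
\item For fixed $g$, the probability that the girth is at least $g$ stays bounded away from zero \cite{dz}.
\item With probability $1-o(1)$, every nonzero singular value of the parity-check matrix, apart from one copy of $\sqrt{\gamma\rho}$, is within $o(1)$ of $[\sqrt{\rho-1}-\sqrt{\gamma-1},\sqrt{\rho-1}+\sqrt{\gamma-1}]$ \cite{bdh}.
\item For some $\eta=\eta(\gamma,\rho)>0$, with probability $1-o(1)$, every set $S$ of at most $\eta n$ variable nodes has at least $(\gamma-2)|S|$ neighbors \cite[Ch.~8]{ru}.
\end{enumerate}
\end{te}

\subsection{Expansion and Trapping Sets}
Let $S$ be a set of variable nodes and $N(S)$ its set of neighbors. The \emph{profile} of $v\in S$ is the list $(d_1,\ldots,d_\gamma)$ of the numbers of neighbors that its checks have in $S$. A \emph{statistic} is a symmetric function $F$ of the profile with values in $[0,1]$, and $F(S)$ is its sum over $v\in S$. We use four statistics.
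\begin{itemize}
\item If $F=\gamma^{-1}\sum_i1/d_i$, then $\gamma F(S)=|N(S)|$.
\item If $F=\gamma^{-1}\sum_{d_i\text{ odd}}1/d_i$, then $\gamma F(S)$ is the number of unsatisfied checks when $S$ is in error.
\item If $F$ indicates that more than $\gamma/2$ of the $d_i$ are odd, then $F(S)$ is the number of corrupt variables corrected by one round of parallel bit flipping.
\item The statistic $F_{d_l,d_r}$ indicates that fewer than $d_l$ of the $d_i$ are at least $d_r$. It vanishes on the variable nodes of a $(d_l,d_r)$ regular subgraph, and hence on the trapping sets built from cages in \cite{cnvm}.
\end{itemize}

\subsection{Certificates}
We identify $S$ with its indicator $x\in\{0,1\}^n$, write $|x|=\sum_vx_v$, and identify a function of binary variables with its multilinear polynomial.

\begin{defn}
Let $\mathcal A(F,\alpha,\phi)$ be the assertion that $F(S)>\phi|S|$ whenever $1\leq|S|\leq\alpha n$. Put
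\[
q_1=|x|-1,\qquad q_2=\alpha n-|x|,\qquad q_3=\phi|x|-F(x).
\]
A \emph{certificate of degree $D$} for this assertion is an identity on $\{0,1\}^n$ of the form
\begin{equation}\label{cert}
-1=\sigma_0+\sigma_1q_1+\sigma_2q_2+\sigma_3q_3,
\end{equation}
where each $\sigma_i$ is a sum of squares of polynomials of degree at most $D$.
\end{defn}

\textit{Notes:}
\begin{enumerate}
\item A counterexample would make every $q_i$ nonnegative, so (\ref{cert}) proves the assertion. The search for (\ref{cert}) is a semidefinite program of size $n^{O(D)}$.
\item The $\sigma_i$ may depend on $G$ in any way, and their coefficients are unrestricted.
\item A nonnegative function of $k$ binary variables is the square of a polynomial of degree at most $k$.
\end{enumerate}

\section{Girth and the Degree of Certificates}\label{s3}
\subsection{Definitions}
Let $\lambda$ and $\omega$ be probability distributions on $\{1,\ldots,\gamma\}$ and $\{1,\ldots,\rho\}$. They are the variable and check degree distributions, from the edge perspective, of the subgraph that a certificate will fail to exclude. Put $\bar\lambda=\sum_i(i-1)\lambda_i$ and $\bar\omega=\sum_i(i-1)\omega_i$.

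\begin{defn}
Choose $i$ with probability proportional to $\lambda_i/i$. Draw $d_1,\ldots,d_i$ independently from $\omega$, and set $d_{i+1}=\cdots=d_\gamma=1$. The mean of a statistic $F$ on this random profile is denoted by $\bar F$.
\end{defn}

\subsection{The Main Theorem}
\begin{te}\label{main}
Fix $\gamma,\rho,\lambda,\omega$ with $\bar\lambda\bar\omega\leq\beta$, and fix $\alpha,\epsilon\in(0,1)$. There are $c,\delta,R_0>0$ with the following property. Let $R\geq R_0$, and let $G$ be any $(\gamma,\rho)$ regular graph in which all but at most $\delta n$ nodes are $R$-acyclic. Then, for every statistic $F$, the assertion $\mathcal A(F,\alpha,\bar F+\epsilon)$ has no certificate of degree at most $cR/\log R$.
\end{te}

\begin{cor}\label{ldpc}
Fix $\rho\geq\gamma\geq3$ and $\alpha,\epsilon\in(0,1)$. On every $(\gamma,\rho)$ regular graph of sufficiently large girth $g$, degree $\Omega(g/\log g)$ is needed to certify any one of the following for all $S$ with $1\leq|S|\leq\alpha n$:
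\begin{enumerate}
\item $|N(S)|>(1/d+\epsilon)\gamma|S|$, where $d$ is any integer with $2\leq d\leq1+\sqrt{(\rho-1)/(\gamma-1)}$;
\item more than $\epsilon|S|$ checks are unsatisfied;
\item one round of parallel bit flipping corrects more than $\epsilon|S|$ corrupt variables.
\end{enumerate}
On a uniformly random $(\gamma,\rho)$ regular graph, degree $\Omega(\log n/\log\log n)$ is needed with probability $1-o(1)$.
\end{cor}
\begin{IEEEproof}
Let $\lambda$ and $\omega$ be the point masses at $\gamma$ and $d$, with $d=2$ in the last two cases. Then $\bar\lambda\bar\omega\leq\beta$, and $\bar F$ equals $1/d$, $0$ and $0$ respectively. Apply Theorem \ref{main} with $R=g/2-1$.

For a random graph, take $R=\lfloor\frac14\log_\beta n\rfloor$. In the configuration model, exposing $B_R(u)$ closes a cycle with probability $O(\beta^{2R}/n)=o(1)$. By Markov's inequality, all but $\delta n$ nodes are $R$-acyclic with probability $1-o(1)$. This persists after conditioning on a simple graph, an event of probability bounded away from zero.
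\end{IEEEproof}

The rest of this section proves Theorem \ref{main}. Mixing a small multiple of the point mass at $1$ into $\lambda$ and $\omega$ changes every $\bar F$ by at most $\epsilon/2$. After halving $\epsilon$, we may therefore assume that
\[
\theta_V=\frac{\bar\lambda}{\gamma-1}<1,\qquad\theta_C=\frac{\bar\omega}{\rho-1}<1,\qquad\theta_V\theta_C\beta<1.
\]
The last inequality is a condition of Kesten--Stigum type \cite{ks}. Fix $\theta$ with $\sqrt{\theta_V\theta_C}<\theta<\beta^{-1/2}$. Implied constants depend only on $\gamma,\rho,\lambda,\omega$ and $\theta$.

\subsection{A Random Subtree}
For an edge $e$ of $T$, grow a random subtree $X$ from both ends of $e$ as follows. When a node is reached through an edge, draw $i$ from $\lambda$ or $\omega$, according to the type of the node, and add $i-1$ of its other edges chosen uniformly. All choices are independent. Let $\mathbb P_e$ be the law of $X$.

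A given set of $i$ edges at a variable node is obtained with probability $\lambda_i/\binom{\gamma-1}{i-1}$, whichever of them was used to reach the node. The same holds at checks. Thus $\mathbb P_e$ and $\mathbb P_{e'}$ agree on the event $\{e,e'\in X\}$. They are therefore restrictions of a single $\sigma$-finite measure $\nu$ on subtrees with at least one edge, and $\nu$ is invariant under automorphisms.

For a finite nonempty edge set $U$, let $[U]$ be the smallest subtree containing it, and let $\diam U$ be the diameter of $[U]$. Let $I(U)$ be the set of nodes of degree at least two in $[U]$. Write $y_U$ for the indicator of $U\subseteq X$, and put $\nu(U)=\int y_U\,d\nu$. Then $y_U=y_{[U]}$, and $\langle y_U,y_{U'}\rangle=\nu(U\cup U')$ in $L^2(\nu)$.

The entry $K(e,e')=\nu(\{e,e'\})$ is a product with one factor $\theta_V$ or $\theta_C$ for each node of $I(\{e,e'\})$. Considering a longest path of $[U]$ gives
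\begin{equation}\label{decay}
\nu(U)=O(\theta^{\diam U}).
\end{equation}
Let $P_V$ have entry $\theta_V$ for each pair of distinct edges sharing a variable node, and zero otherwise. Define $P_C$ likewise, and put
\begin{equation}\label{J}
J=(\mathrm{Id}+P_V)^{-1}+(\mathrm{Id}+P_C)^{-1}-\mathrm{Id}.
\end{equation}
The inverses exist because $\theta_V,\theta_C<1$. They are block diagonal, so $J(e,e')=0$ unless $e$ and $e'$ meet.

\begin{lema}\label{root}
The operator $K$ is bounded on $\ell^2$ and has inverse $J$. There is $\kappa\in[\theta\sqrt\beta,1)$ such that, for each $r\geq1$, some polynomial $p_r$ of degree at most $r$ satisfies
\[
\bigl|(K-p_r(J)^2)(e,e')\bigr|=O\bigl(\kappa^r\beta^{-\diam\{e,e'\}/2}\bigr).
\]
\end{lema}
\begin{IEEEproof}
We begin with an estimate of Haagerup's type \cite{haagerup}. Orient $T$ toward a fixed end, and give each edge the weight $w(e)=\beta^{h/2}$, where $h$ is the height of its lower node. A path that continues from $e$ for $d$ more edges goes up $i$ steps and then down $d-i$ steps. There are $O(\beta^{d-i})$ such paths for each $i$, and the last edge has weight $O(\beta^{i-d/2})w(e)$. By the Schur test, the $0/1$ matrix of pairs with $\diam\{e,e'\}=d+1$ has norm $O((d+1)\beta^{d/2})$.

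It follows that $\|(P_VP_C)^j\|=O((j+1)(\theta_V\theta_C\beta)^j)$, which is summable. Every path corresponds to exactly one alternating word in $P_V$ and $P_C$, so
\[
K=(\mathrm{Id}+P_C)(\mathrm{Id}-P_VP_C)^{-1}(\mathrm{Id}+P_V).
\]
Inverting gives (\ref{J}). Since $K$ is a Gram matrix, the spectrum of $J$ lies in $[1/\|K\|,\|J\|]$. The Taylor series of $t^{-1/2}$ about $\|J\|$ converges geometrically there. Its partial sums $p_r$ satisfy $\|K-p_r(J)^2\|=O(\kappa^r)$ for some $\kappa<1$, which we may increase.

Row $e$ of this difference is constant on the orbits of the stabilizer of $e$, and the orbit of $e'$ has size $\Omega(\beta^{\diam\{e,e'\}})$. The bound on the $\ell^2$ norm of the row gives the claim.
\end{IEEEproof}

The next lemma is a tree version of the Efron--Stein decomposition \cite{es}. For a set $W$ of nodes, let $\st(W)$ be the set of edges with an end in $W$. Put $\widehat U=U\cup\st(I(U))$. This set has the same diameter as $U$ and has $O(|U|\diam U)$ edges.

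\begin{lema}\label{decomp}
There are mutually orthogonal projections $\Pi_W$ in $L^2(\nu)$, indexed by the finite nonempty connected node sets, and vectors $h_U$ supported on $\widehat U$, such that
\begin{equation}\label{split}
\nu(U\cup U')=\sum_{W\subseteq I(U)\cap I(U')}\langle\Pi_Wy_U,\Pi_Wy_{U'}\rangle+h_U^{\mathsf T}Kh_{U'}.
\end{equation}
They are compatible with automorphisms, and $\|h_U\|_1=O(|\widehat U|\,\nu(U))$.
\end{lema}
\begin{IEEEproof}
Let $\mathcal L_W$ be the span of the $y_U$ with $U\subseteq\st(W)$. We first show that, for any $U$, the projection of $y_U$ onto $\mathcal L_W$ is a multiple of $y_Z$. Here $Z=[U]\cap\st(W)$ if this set contains an edge. Otherwise $Z=\{e\}$, where $e$ is the first edge of the path from $W$ to $[U]$.

In the second case, any subtree that contains $U$ and meets $\st(W)$ contains $e$. Adding $e$ to $U$ therefore leaves the projection unchanged and reduces us to the first case. In the first case, grow $X$ from an edge of $Z$, making the choices at nodes of $W$ first. These choices determine $X\cap\st(W)$. Given them, the probability of $[U]\subseteq X$ is zero if $Z\not\subseteq X$, and is otherwise a constant. This proves the claim.

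Let $\mathcal H_W$ be the orthogonal complement in $\mathcal L_W$ of all $y_e$ with $e\in\st(W)$ and all $\mathcal L_{W'}$ with $W'\subsetneq W$. Let $\Pi_W$ project onto $\mathcal H_W$. Either $Z$ is a single edge or $y_Z\in\mathcal L_{I(U)\cap W}$. Hence $\Pi_Wy_U=0$ unless $W\subseteq I(U)$. In particular, $\mathcal H_W$ is orthogonal to every $y_e$, and to $\mathcal L_{W'}$ unless $W\subseteq W'$. So the spaces $\mathcal H_W$ are mutually orthogonal.

By induction on $|W|$, the space $\mathcal L_W$ is spanned by its functions $y_e$ and the $\mathcal H_{W'}$ with $W'\subseteq W$. Therefore
\[
y_U=\sum_{e\in\widehat U}h_U(e)y_e+\sum_{W\subseteq I(U)}\Pi_Wy_U,
\]
which gives (\ref{split}). For $e\in\widehat U$ we have $(Kh_U)(e)=\nu(U\cup\{e\})\in[0,\nu(U)]$. Every principal submatrix of $K$ has least eigenvalue at least $1/\|J\|$. Thus $h_U$ is unique and $\|h_U\|_2\leq\|J\|\,|\widehat U|^{1/2}\nu(U)$. The Cauchy--Schwarz inequality completes the proof.
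\end{IEEEproof}

We now truncate. Let $\nu_r(U)=\nu(U)$ if $\diam U\leq r$, and let it be zero otherwise. If $U$ and $U'$ both have diameter at most $r$, let $Q(U,U')$ be the right side of (\ref{split}) with $K$ replaced by $p_r(J)^2$. Otherwise put $Q(U,U')=0$. Define
\[
\Delta(U,U')=\nu_r(U\cup U')-Q(U,U').
\]

\begin{lema}\label{error}
Let $|U|,|U'|\leq k$ and $d=\diam(U\cup U')$. Then $\Delta(U,U')=0$ if $d>4r$, and in all cases
\[
|\Delta(U,U')|=O(k^2r^2\kappa^r\beta^{-d/2}).
\]
\end{lema}
\begin{IEEEproof}
Both terms vanish unless $U$ and $U'$ have diameter at most $r$. If $Q(U,U')\neq0$, then $\widehat U$ and $\widehat U'$ are within distance $2r$, so $d\leq4r$. By (\ref{split}),
\[
\Delta(U,U')=-\nu(U\cup U')\mathbf 1[d>r]+h_U^{\mathsf T}(K-p_r(J)^2)h_{U'}.
\]
The first term is $O(\kappa^r\beta^{-d/2})$ by (\ref{decay}). For the second, Lemma \ref{decomp} and (\ref{decay}) give $\|h_U\|_1=O(kr\beta^{-\diam U/2})$, and similarly for $U'$. For $e\in\widehat U$ and $e'\in\widehat U'$ we have $d\leq\diam U+\diam\{e,e'\}+\diam U'$. Now apply Lemma \ref{root}.
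\end{IEEEproof}

\subsection{Restoring Positivity}
From here on, the $y_e$ are free binary variables and $y_U=\prod_{e\in U}y_e$. We write $f(Y)$ for the value of a polynomial $f$ at the indicator of an edge set $Y$. Although $\Delta$ has small entries, its operator norm on a finite graph can be large. The next lemma uses its symmetry to bound it by the second moment of a random set, at a cost that is only polynomial in the radius.

\begin{lema}\label{dominate}
Let $u$ be a node of $T$ and $j,k\geq1$. Let $M(U,U')\in[-1,1]$ be defined on nonempty sets of at most $k$ edges of $B_j(u)$, and be invariant under the automorphisms fixing $u$. Then there is a nonnegative measure $\mu$ on edge sets of $B_j(u)$, of total mass at most $(2jk)^{O(k)}$, such that
\[
\Bigl|\sum_{U,U'}f_Uf_{U'}M(U,U')\Bigr|\leq\int f(Y)^2\,d\mu(Y)
\]
for every polynomial $f=\sum_{1\leq|U|\leq k}f_Uy_U$.
\end{lema}
\begin{IEEEproof}
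Put $f_{e_1\ldots e_s}=f_{\{e_1,\ldots,e_s\}}$ if the $e_i$ are distinct, and zero otherwise. For $s\leq k$ and functions $\psi_i$ from edges to $[-1,1]$, consider
\begin{equation}\label{form}
\sum_{e_1,\ldots,e_s}f_{e_1\ldots e_s}\,\psi_1(e_1)\cdots\psi_s(e_s).
\end{equation}
We first show that (\ref{form}) equals $\int f\,d\sigma$ for a signed measure $\sigma$ that does not depend on $f$ and has total variation $\|\sigma\|\leq(2k)^{O(k)}$.

At the cost of a factor $2^s$, assume that all $\psi_i\geq0$. Let $f^{=s}$ be the homogeneous part of $f$ of degree $s$. By inclusion and exclusion, (\ref{form}) equals
\[
s^s\sum_{A\subseteq\{1,\ldots,s\}}(-1)^{s-|A|}f^{=s}(\psi_A),\qquad\psi_A=\frac1s\sum_{i\in A}\psi_i.
\]
The number $f^{=s}(\psi_A)$ is the coefficient of $t^s$ in $f(t\psi_A)$. Lagrange interpolation at $t=0,1/k,\ldots,1$ expresses it through these $k+1$ values, with coefficients of absolute value at most $(2k)^k$. Each value is $\mathbb Ef(Y)$, where the edges belong to $Y$ independently with probabilities $t\psi_A(e)$. This gives $\sigma$.

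Next we write the quadratic form as a combination of products of two expressions (\ref{form}). Fix $|U|=s$ and $|U'|=s'$, and list the two sets as a tuple $(e_1,\ldots,e_m)$ with $m=s+s'$, dividing by $s!\,s'!$. Let $e^{(l)}$ be the $l$-th edge on the path that starts at $u$ and ends with $e$. The \emph{shape} of the tuple records, for each $i$:
\begin{itemize}
\item the length $h_i$ of the path ending with $e_i$;
\item the number $l_i$ of its edges that lie on the earlier paths;
\item if $l_i>0$, the least earlier index $a_i$ whose path contains these edges.
\end{itemize}
There are at most $(j(j+1)m)^m$ shapes. Tuples of the same shape are related by an automorphism fixing $u$, so $M$ depends only on the shape.

Fix a shape that occurs. Let $A_i\subseteq\{1,\ldots,i-1\}$ contain one index for each distinct edge at depth $l_i+1$ on the earlier paths. By induction on $i$, the indicator of the shape is
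\[
\prod_{i=1}^m\mathbf 1[e_i\text{ has depth }h_i]\;\mathbf 1\bigl[e_i^{(l_i)}=e_{a_i}^{(l_i)}\bigr]\Bigl(1-\sum_{a\in A_i}\mathbf 1\bigl[e_i^{(l_i+1)}=e_a^{(l_i+1)}\bigr]\Bigr).
\]
The second factor is omitted if $l_i=0$, and the third if $l_i=h_i$. Expanding gives at most $m!$ signed products. In each of them, replace every equality indicator $\mathbf 1[e=e']$ by $\mathbb E[\xi(e)\xi(e')]$, using a fresh family $\xi$ of independent uniform signs. Each product then becomes an average of terms $\prod_i\psi_i(e_i)$ with $|\psi_i|\leq1$.

The quadratic form is therefore $\sum_\iota b_\iota\int f\,d\sigma_\iota\int f\,d\sigma'_\iota$, where $\sum_\iota|b_\iota|\leq(2jk)^{O(k)}$. Finally,
\[
\Bigl|\int f\,d\sigma\int f\,d\sigma'\Bigr|\leq\frac{\|\sigma\|}2\int f^2\,d|\sigma|+\frac{\|\sigma'\|}2\int f^2\,d|\sigma'|.
\]
Summing these measures with weights $|b_\iota|$ gives $\mu$.
\end{IEEEproof}

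We now pass to $G$. Put $r=\lfloor R/8\rfloor$, and let $E_0$ be the set of edges with both ends $R$-acyclic. Call a nonempty set $U\subseteq E_0$ \emph{local} if it lies in a subtree of $G$ of diameter at most $4r$. Any such subtree lies in the tree $B_R(u)$, where $u$ is an end of an edge of $U$. Hence $\diam U$, $I(U)$, $h_U$ and $\nu_r(U)$ are well defined by copying that ball into $T$. Other sets are given infinite diameter and $\nu_r(U)=0$.

\begin{lema}\label{levy}
There is $c_1>0$ such that the following holds for large $R$ and $k=\lfloor c_1R/\log R\rfloor$. On the polynomials in $(y_e)_{e\in E_0}$ without constant term there is a linear functional $L$ with
\begin{enumerate}
\item $L(f^2)\geq0$ whenever $f(0)=0$ and $\deg f\leq k$;
\item $L(y_U)=0$ unless $U$ is local;
\item $|L(y_U)-\nu_r(U)|\leq\kappa^{r/2}$ for all $U$.
\end{enumerate}
\end{lema}
\begin{IEEEproof}
Define $Q$ and $\Delta$ on subsets of $E_0$ by the same formulas as before, with $J$ given by (\ref{J}) on $G$. For a fixed $W$, all sets that contribute to its term lie in the tree $B_r(w)$, for any $w\in W$. We evaluate the term in one copy of that ball in $T$, so it is a Gram matrix. The remaining term is the Gram matrix of the vectors $p_r(J)h_U$. Thus $Q$ is positive semidefinite.

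The entries in row $U$ involve only edges within distance $4r$ of an end of an edge of $U$. Hence $\Delta(U,U')$ vanishes unless $U\cup U'$ is local, and in that case it has the same value as on $T$.

Assign to a local set $U\cup U'$ of diameter $d$ the radius $j=\lceil d/2\rceil\leq2r$ and a center $u$. The center is the midpoint of a longest path of $[U\cup U']$ if $d$ is even, and the variable end of its middle edge if $d$ is odd. It is unique, and $U\cup U'\subseteq B_j(u)$. The part of $\Delta$ with given $(u,j)$ is the restriction to $E_0$ of a kernel on $B_j(u)$ that is invariant under the automorphisms fixing $u$. By Lemmas \ref{error} and \ref{dominate}, its quadratic form is bounded in absolute value by $\int f^2d\mu_{u,j}$, where $\mu_{u,j}$ has mass
\[
O\bigl((4rk)^{O(k)}\kappa^r\beta^{-j}\bigr).
\]
Put $\mu=\sum_{u,j}\mu_{u,j}$ and $L(y_U)=\nu_r(U)+\mu\{Y:U\subseteq Y\}$. Then
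\[
L(f^2)=\sum_{U,U'}f_Uf_{U'}\bigl(Q(U,U')+\Delta(U,U')\bigr)+\int f^2\,d\mu\geq0.
\]
The second property is clear. A given edge lies in $B_j(u)$ for $O(\beta^j)$ nodes $u$, which cancels the factor $\beta^{-j}$. So $\mu\{Y:U\subseteq Y\}=O((4rk)^{O(k)}\kappa^r)$. This is at most $\kappa^{r/2}$ if $c_1$ is small and $R$ is large.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}
We exponentiate $L$ in the manner of Schoenberg \cite{schoenberg}. The polynomials $z_U=\prod_{e\in U}(1-y_e)$, with $U\subseteq E_0$, form a basis. For a constant $\tau\in(0,1/2)$, define a linear functional by
\begin{equation}\label{pe}
\pE z_U=(1-\tau^2)^{|U|}\exp\bigl(\tau L(z_U-1)\bigr).
\end{equation}
If $L$ were a measure, this would describe the union of a Poisson family of sets and some independent noise. We take $\delta=\tau^2$. Some node is then $R$-acyclic, so
\begin{equation}\label{moore}
n=\Omega(\beta^R)=\Omega(\beta^{8r}).
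\end{equation}
In particular, $k=O(\log n)$, and $n$ is large when $R$ is.

\begin{lema}\label{pseudo}
If $R$ is large in terms of $\tau$, then the following hold.
\begin{enumerate}
\item $\pE1=1$, and $\pE f^2\geq0$ if $\deg f\leq k$. In particular, $\pE$ is a true expectation on the functions of any fixed $k$ variables.
\item $\pE[ff']=\pE f\;\pE f'$ if $f$ and $f'$ depend on edge sets at distance more than $4r$.
\item If $p\neq0$ has degree at most $d\leq k/4$, then $\pE p^2>0$ and $(\pE p^4)^{1/2}\leq n^{3d}\,\pE p^2$.
\end{enumerate}
\end{lema}
\begin{IEEEproof}
We have $z_Uz_{U'}=z_{U\cup U'}$, and
\[
L(z_{U\cup U'}-1)=L(z_U-1)+L(z_{U'}-1)+L\bigl((z_U-1)(z_{U'}-1)\bigr).
\]
The last term vanishes for sets at distance more than $4r$, which proves 2). For $|U|,|U'|\leq k$ it forms a positive semidefinite matrix. By the Schur product theorem, so does $\Sigma'(U,U')=\exp(\tau L(z_{U\cup U'}-1))$. The matrix $\Sigma(U,U')=(1-\tau^2)^{|U\cup U'|}$ is the Gram matrix of the $z_U$ for independent bits $y_e$ of mean $\tau^2$. The matrix of $\pE[z_Uz_{U'}]$ is the entrywise product of $\Sigma$ and $\Sigma'$, which proves 1).

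For 3), write $p=\sum_Ua_Uz_U$. By 1), $\pE p^4\leq\|a\|_1^4$. There are at most $N^d$ sets of size at most $d$, where $N=\gamma n+1$. Let $\varsigma^2=\tau^2(1-\tau^2)$. For the independent bits, the products of the functions $(\tau^2-y_e)/\varsigma$ are orthonormal. Each such product of degree at most $d$ has coefficients of total absolute value at most $(2/\varsigma)^d$ in the basis $z_U$. Hence, on sets of size at most $d$, the least eigenvalue of $\Sigma$ is at least $(\varsigma^2/4N)^d$.

The function $\sum_{e\in U}y_e-(1-z_U)$ is nonnegative and vanishes at $0$. Lemma \ref{levy} therefore gives $L(1-z_U)\leq2d$, so $\Sigma'(U,U)\geq3^{-d}$. The Schur product theorem now yields
\[
\pE p^2\geq\Bigl(\frac{\varsigma^2}{12N}\Bigr)^d\|a\|_2^2\geq\Bigl(\frac{\varsigma^2}{12N^2}\Bigr)^d\|a\|_1^2\geq n^{-3d}\|a\|_1^2
\]
for large $n$. This proves 3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
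Suppose that (\ref{cert}) holds with $\phi=\bar F+\epsilon$ and $1\leq D\leq cR/\log R$. Substitute for $x_v$ the indicator that $y_e=1$ for some edge $e\in E_0$ at $v$. The $\sigma_i$ become sums of squares of polynomials of degree at most $d=\gamma D$. Each $q_i$ becomes a constant plus a sum over $v$ of bounded functions of the edges of $B_3(v)$, all vanishing at $0$.

We first compute the means. All edges of $B_3(v)$ lie in $E_0$, except for $O(\delta n)$ nodes $v$. For the other nodes, (\ref{pe}) and Lemma \ref{levy} show that each of these functions $f$ satisfies
\[
\pE f=\tau L(f)+O(\tau^2)=\tau\Bigl(\int f\,d\nu+O(\tau+\kappa^{r/2})\Bigr).
\]
Under $\nu$, the event that $v$ has degree $i\geq1$ in $X$ has mass $\gamma\lambda_i/i$. The checks on these $i$ edges have independent degrees with law $\omega$. Since $X$ is connected, every other check of $v$ has only the neighbor $v$ among the nodes of $X$. Thus, with $m_0=\gamma\sum_i\lambda_i/i\in[1,\gamma]$,
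\[
\pE|x|=\tau n\bigl(m_0+O(\tau+\kappa^{r/2})\bigr),\qquad\pE q_3=\tau n\bigl(\epsilon m_0+O(\tau+\kappa^{r/2})\bigr).
\]
Choose $\tau$ small and then $R_0$ large. We obtain $\pE q_i\geq c_2n$ for $i=1,2,3$ and a constant $c_2>0$.

Next we bound the fluctuations. Let $\bar q=q_i-\pE q_i=\sum_v\bar q_v$, where each summand is centered. Let $m$ be even and so small that any $m$ summands involve at most $k$ edges. By Lemma \ref{pseudo}, each term $\pE[\bar q_{v_1}\cdots\bar q_{v_m}]$ is at most $O(1)^m$ in absolute value. It vanishes if some $v_l$ is farther than $4r+6$ from all the others.

For any other tuple, join two indices when their nodes are within distance $4r+6$, and take a rooted spanning tree of each component. There are at most $m^m$ such forests, each with at most $m/2$ roots. A root has $n$ possible positions. Any other index has $O(\beta^{4r})=O(\sqrt n)$ positions given its parent, by (\ref{moore}). Since $m=O(\log n)$,
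\begin{equation}\label{moment}
\pE\bar q^{\,m}\leq\bigl(O(m)\,n^{3/4}\bigr)^m\leq n^{4m/5}.
\end{equation}

Let $p\neq0$ have degree at most $d$, and let $s$ be a power of two with $30d\leq s<60d$. If $c$ is small, (\ref{moment}) applies with $m=2s$, and the degrees below are within the range of Lemma \ref{pseudo}. Repeated use of the Cauchy--Schwarz inequality gives
\[
\Bigl(\frac{\pE[p^2\bar q]}{\pE p^2}\Bigr)^s\leq\frac{\pE[p^2\bar q^{\,s}]}{\pE p^2}\leq\frac{(\pE p^4\;\pE\bar q^{\,2s})^{1/2}}{\pE p^2}\leq n^{3d+4s/5}\leq n^{9s/10}.
\]
Hence $\pE[p^2q_i]\geq(c_2n-n^{9/10})\,\pE p^2\geq0$. Applying $\pE$ to (\ref{cert}) gives $-1\geq0$, a contradiction.
\end{IEEEproof}

\section{Graphs with Certificates}\label{s4}
In this section, we show that the threshold $\beta$ cannot be raised and that the degree bound cannot be made to grow with $n$ at fixed girth. We write $f\succeq f'$ if $f-f'$ is a sum of squares whose degree is bounded independently of $n$.

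\begin{te}\label{sharp}
Fix $\rho\geq\gamma\geq3$ and integers $2\leq d_l\leq\gamma$ and $2\leq d_r\leq\rho$.
\begin{enumerate}
\item Suppose that $(d_l-1)(d_r-1)\leq\beta$. For all $\alpha,\epsilon\in(0,1)$, on every $(\gamma,\rho)$ regular graph of sufficiently large girth $g$, a certificate for $\mathcal A(F_{d_l,d_r},\alpha,\epsilon)$ needs degree $\Omega(g/\log g)$.
\item Suppose that $(d_l-1)(d_r-1)>\beta$. There are $\alpha,\epsilon>0$ and $D$ such that this assertion has certificates of degree $D$ on $(\gamma,\rho)$ regular graphs of arbitrarily large girth.
\end{enumerate}
\end{te}
\begin{IEEEproof}
The first part is Theorem \ref{main} with point masses at $d_l$ and $d_r$. For the second, we put the spectral bound behind (\ref{threshold}), due to \cite{kahale,hmmp}, into the form (\ref{cert}).

Let $H$ be the parity-check matrix, and let $A_\ell$ count the non-backtracking walks of length $2\ell$ between variable nodes. With $\Xi=H^{\mathsf T}H-(\gamma+\rho-2)\mathrm{Id}$, we have $A_1=\Xi+(\rho-2)\mathrm{Id}$, $A_2=\Xi A_1-\gamma(\rho-1)\mathrm{Id}$, and $A_{\ell+1}=\Xi A_\ell-\beta^2A_{\ell-1}$ for $\ell\geq2$. On an eigenvector of $\Xi$ with eigenvalue $\xi$, the matrix $A_\ell$ therefore acts as the coefficient of $t^\ell$ in
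\[
\frac{(1-t)(1+(\rho-1)t)}{1-\xi t+\beta^2t^2}.
\]
The interval in Theorem \ref{random} corresponds to $|\xi|\leq2\beta$, where this coefficient is $O(\ell\beta^\ell)$. At the singular value zero, the fraction equals $(1-t)/(1+(\gamma-1)t)$, and the same bound holds. By Theorem \ref{random} and continuity, for each fixed $\ell$ there are graphs of arbitrarily large girth with
\[
b_0|x|+b_1|x|^2/n\succeq x^{\mathsf T}A_\ell x,
\]
where $b_0=O(\ell\beta^\ell)$ and $b_1$ is the row sum of $A_\ell$.

Put $m=((d_l-1)(d_r-1))^\ell$, and fix $\ell$ with $m>b_0$. Suppose that $v\in S$ and that $F=F_{d_l,d_r}$ vanishes at all nodes of $S$ in $B_{2\ell}(v)$. Then at least $m$ of the walks from $v$ end in $S$. So $x_v(A_\ell x)_v$ is always at least $m$ times the difference between $x_v$ and the sum of $F$ over $S\cap B_{2\ell}(v)$. This inequality involves boundedly many variables. Summing it over $v$ gives
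\[
x^{\mathsf T}A_\ell x\succeq m\bigl(|x|-b_2F(x)\bigr),
\]
where $b_2$ bounds the size of the ball. Thus $\sigma_0=(b_0-m)|x|+b_1|x|^2/n+mb_2F(x)\succeq0$, and
\[
\sigma_0+\frac{b_1|x|}{n}\,q_2+mb_2q_3=-b|x|,\qquad b=m-b_0-b_1\alpha-mb_2\epsilon.
\]
For small $\alpha$ and $\epsilon$ we have $b>0$. Since $|x|=\sum_vx_v^2$, adding $bq_1$ and dividing by $b$ gives a certificate.
\end{IEEEproof}

The next construction is the product used for lossless expanders in \cite{golowich,crt}; see also \cite{hmmp}. We check that it preserves girth and that its analysis is a certificate.

\begin{te}\label{upper}
Let $\gamma=a^2$ for an integer $a\geq15$, and let $\rho\geq\gamma$. There is $\alpha>0$ with the following property. For every $g$ there are $D$ and arbitrarily long $(\gamma,\rho)$ regular graphs of girth at least $g$ on which the assertion that $|N(S)|>0.751\gamma|S|$ for $1\leq|S|\leq\alpha n$ has a certificate of degree $D$.
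\end{te}
\begin{IEEEproof}
Let $\eta=\eta(a,\rho)$ and $\alpha=\eta^2/(2a^2)$. By Theorem \ref{random}, there is an $(a,\rho)$ regular \emph{inner graph} of girth at least $g$ with $M$ variable nodes, in which sets of size at most $\eta M$ expand by $a-2$. We take $M$ so large that $a(a+2\sqrt{aM})\leq\eta M/2$. There are also arbitrarily long $(a,M)$ regular \emph{outer graphs} of girth at least $g$ whose second singular value is at most $\sqrt a+\sqrt M$.

Replace each check $u$ of an outer graph by a copy of the inner graph on its $M$ neighbors. The result is $(\gamma,\rho)$ regular. A cycle either stays in one copy or yields a closed non-backtracking walk of no greater length in the outer graph. Hence the girth is at least $g$.

Let $h_u$ indicate that $u$ has more than $\eta M$ neighbors in $S$, and put $s_v=\sum_{u\sim v}h_u$. Inequalities in boundedly many variables give $a|x|/(\eta M)\succeq|h|$ and
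\[
|N(S)|\succeq(a-2)\sum_vx_v(a-s_v)\succeq(a-2)\Bigl((a-1)|x|-\sum_vs_v(s_v-1)\Bigr).
\]
A product of sums of squares is a sum of squares, so $(a|x|/(\eta M))^2\succeq|h|^2$. Since $\sum_vs_v=M|h|$, the bound on the singular value gives
\[
\sum_vs_v(s_v-1)\preceq(a+2\sqrt{aM})|h|+\frac{M^2|h|^2}n\preceq\frac{|x|}2+\frac{|x|^2}{2\alpha n}=|x|-\frac{|x|}{2\alpha n}\,q_2.
\]
Therefore $|N(S)|=(a-2)^2|x|+\sigma_0+\sigma_2q_2$ with $\sigma_0,\sigma_2\succeq0$. With $\gamma q_3=0.751\gamma|x|-|N(S)|$, we get $\sigma_0+\sigma_2q_2+\gamma q_3=-b|x|$, where $b=(a-2)^2-0.751a^2>0$. Adding $bq_1$ and dividing by $b$ completes the certificate.
\end{IEEEproof}

\textit{Remark:} For these parameters, consider the least degree in which some infinite family of girth at least $g$ can be certified. It is finite for every $g$ by Theorem \ref{upper}, and it tends to infinity with $g$ by Corollary \ref{ldpc}.

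\section{Generalized LDPC Codes}\label{s5}
In a GLDPC code, each check imposes a sub-code of length $\rho$ that corrects $t$ errors. In parallel bit flipping, each check decodes its sub-code, and a variable flips if more than $\gamma/2$ of its checks ask it to. It was shown in \cite{cnvm} that a linear fraction of errors is corrected if the expansion exceeds $\gamma(t+2)/(2(t+1))$.

One might try to avoid expansion and reason about the decoder directly. Call a corrupt variable \emph{safe} if more than $\gamma/2$ of its checks see at most $t$ errors. A safe variable is corrected in the next round whatever the other checks do. The trapping sets exhibited in \cite{cnvm} have no safe variables.

\begin{cor}\label{gldpc}
Fix $\rho\geq\gamma\geq3$ and $1\leq t<\rho$, and consider assertions about all $S$ with $1\leq|S|\leq\alpha n$ on $(\gamma,\rho)$ regular graphs.
\begin{enumerate}
\item For any fixed $\alpha\in(0,1)$ and sufficiently large girth $g$, certifying expansion above $\gamma(t+2)/(2(t+1))$ needs degree $\Omega(g/\log g)$.
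\item If $t(\lceil\gamma/2\rceil-1)\leq\beta$, the same bound holds for certifying that more than $\epsilon|S|$ corrupt variables are safe, for any fixed $\epsilon\in(0,1)$.
\item If $t(\lceil\gamma/2\rceil-1)>\beta$, then for some $\alpha,\epsilon>0$ the assertion in 2) has certificates of bounded degree on graphs of arbitrarily large girth.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The first part follows from Corollary \ref{ldpc}, since $(t+2)/(2(t+1))>1/2$. The number of safe variables is $F_{\lceil\gamma/2\rceil,t+1}(S)$, so the other parts follow from Theorem \ref{sharp}.
\end{IEEEproof}

\section{Concluding Remarks}\label{s6}
Girth guarantees the expansion of sets below the Moore bound. For sets of linear size, we have shown that it forces a low-degree sum-of-squares proof to accept, approximately, every subgraph allowed by (\ref{threshold}). No choice of regular graph avoids this. A proof that a family of growing girth satisfies the condition of Sipser and Spielman must therefore use an argument that cannot be written in the form (\ref{cert}) with bounded degree.

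The result has three limitations. It concerns one proof system and is not a hardness theorem for all algorithms. The fictitious sets leave a small positive fraction of their checks unsatisfied, so the theorem covers near-codewords and approximate trapping sets, but not certificates of minimum distance or of the absence of exact trapping sets. Finally, we do not know the true growth of the degree with $g$. The certificates of Theorem \ref{upper} have degree proportional to the size of the inner graph, which is at least exponential in $g$. It would be interesting to know whether exponential degree is necessary.

\end{document}
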